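# Confining the non-convexity of mixed-integer mean-CVaR recourse models to the value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex approximations of mixed-integer mean-CVaR recourse models treat the threshold in the definition of CVaR as a continuous first-stage variable. For a normal right-hand side with standard deviation $\sigma$, their error bounds are of order $1/\sigma$. We ask how much non-convexity remains if the threshold is treated exactly. Suppose that recourse is complete, that the recourse matrix and costs are integer, and that the right-hand side contains a suitable independent noise term. We prove that the objective is then convex for every fixed threshold, and jointly convex along certain arithmetic progressions of thresholds outside a bounded interval. For normal right-hand sides this holds up to an error that is exponentially small in $\sigma^2$. With pure integer recourse and a compact convex first stage, the problem thus reduces to a bounded number of convex programs. In contrast, every single convex approximation of a non-trivial pure integer model has a uniform error of order at least $1/\sigma$. Finally, for pure integer recourse with real costs, some distribution yields convexity at every threshold if and only if every dual vertex is a multiple of an integer vector.

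**Key words:** stochastic programming, conditional value-at-risk, mixed-integer recourse, convexity, error bounds

## 1 Introduction.

Decision makers who fear rare but costly outcomes often add the conditional value-at-risk (CVaR) to the expected costs in a recourse model. If the recourse actions are indivisible, the resulting objective is generally non-convex. In this paper we locate the source of that non-convexity.

The model is
$$\min_{x\in X}\{cx+Q^\rho_\beta(Tx)\},\qquad Q^\rho_\beta(z):=\mathbb E[v(\omega-z)]+\rho\,\mathrm{CVaR}_\beta[v(\omega-z)],\tag{1}$$
where $\rho>0$, $\beta\in(0,1)$, and
$$v(s):=\min\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m.$$
Write $\bar v_\alpha:=(v-\alpha)^+$ and $G(z,\alpha):=\mathbb E[\bar v_\alpha(\omega-z)]$. By Rockafellar and Uryasev (2002),
$$Q^\rho_\beta(z)=\min_{\alpha\in\mathbb R}F(z,\alpha),\qquad F(z,\alpha):=\mathbb E[v(\omega-z)]+\rho\alpha+\tfrac{\rho}{\beta}G(z,\alpha),$$
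and the value-at-risk is an optimal *threshold* $\alpha$. We call the recourse *pure integer* if all continuous variables have zero cost, as slack variables do.

Van Beesten (2017) and van Beesten and Romeijnders (2020) move $\alpha$ to the first stage and approximate $G$ by a function that is convex in $(z,\alpha)$. They observe that $\alpha$ is the right-hand side of a second-stage constraint that contains no randomness. Because of this, the risk-neutral theory of Romeijnders et al. (2016) does not apply directly. Their total variation error bound is of order $1/\sigma$ for normal right-hand sides with standard deviation $\sigma$. Van Beesten et al. (2024b) extend the approach to law-invariant coherent risk measures.

Their observation suggests a question. *Is the deterministic constraint the only source of the error?* An example suggests that it may be. Let $v(s)=\lceil s\rceil^+$ and $\omega=\omega'+U$, with $U$ independent of $\omega'$ and uniform on $[-\frac12,\frac12]$. Averaging over $U$ gives
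$$\mathrm{CVaR}_\beta[v(\omega-z)]=\min_{\alpha\in\mathbb Z_+}\Big\{\alpha+\tfrac1\beta\mathbb E\big[(\omega'-z+\tfrac12-\alpha)^+\big]\Big\}.$$
The expression in braces is convex in $(z,\alpha)$. The integrality of the recourse variable survives only as integrality of the threshold.

We show that this phenomenon is general. We construct a class of *smoothed* distributions that depends only on $W$ and $q$. Any distribution enters this class after a fixed independent noise term is added. For integer $q$ we prove the following.

- For smoothed $\omega$, the function $F(\cdot,\alpha)$ is convex for every $\alpha$ (Theorem 1). Moreover, $F$ is jointly convex along progressions of thresholds with a fixed step, outside a bounded interval (Theorem 2).
- A normal $\omega$ can be replaced by a smoothed one at an error of at most $C(1+\rho/\beta)e^{-\sigma^2/C}$ (Theorem 3).
- For pure integer recourse and compact convex $X$, problem (1) with smoothed $\omega$ reduces to finitely many convex programs. Their number is bounded in terms of $W$ and $q$ alone (Corollary 1).
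- For pure integer recourse with a non-zero LP-relaxation and normal $\omega$, no convex function approximates $Q^\rho_\beta$ uniformly on $\mathbb R^m$ with error $o(1/\sigma)$ (Theorem 4).

For these pure integer models, then, the known rate is optimal among convex approximations, but a single integer variable makes the error exponentially small.

Some condition on $q$ is needed. For pure integer recourse with real costs, Theorem 5 shows that convexity at every threshold is attainable exactly when all dual vertices have rational directions. For instance, no distribution achieves it for $v(s)=\lceil s_1\rceil^++\sqrt2\,\lceil s_2\rceil^+$.

Convexification by uniform noise is due to Klein Haneveld et al. (2006), who treat risk-neutral simple integer recourse; see also van Beesten et al. (2024a). Van der Laan et al. (2018) obtain higher-order error bounds in that setting. Kryeziu (2026) gives bounds for expected recourse in terms of centered residuals. The periodicity that we exploit goes back to Gomory (1969). On the deterministic side, Ligthart (2026) shows that value functions of separable convex integer programs are periodically convex. There, all right-hand sides are restricted to a lattice translate. In Theorem 2 only the threshold is restricted.

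Section 2 collects periodicity properties of $v$. Section 3 treats general mixed-integer models, Section 4 treats pure integer models, and Section 5 discusses the results.

The following assumptions are in force throughout.

(i) $W$ is an integer matrix with $n=n_2+n_3$ columns.

(ii) $v(s)$ is finite for every $s\in\mathbb R^m$.

(iii) All random vectors have a finite mean.

We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for the ball with center $x$ and radius $t$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries: periodicity along lattice directions.

By (ii), the dual feasible region $\Pi:=\{\lambda:\lambda W\le q\}$ is a non-empty polytope. With $\lambda_1,\dots,\lambda_K$ its vertices, the LP-relaxation of $v$ is $v^{LP}(s)=\max_k\lambda_ks$.

We use the proximity theorem of Cook et al. (1986, Theorem 1 and Remark 1). It gives a constant $\Delta$ such that, for every $s$, each optimal LP solution is within maximum-norm distance $\Delta$ of an optimal mixed-integer solution. Hence $0\le v-v^{LP}\le r:=\Delta\|q\|_1$. Let $p$ be a positive common multiple of the non-zero subdeterminants of $W$, and put $N:=(n+1)(\Delta+1)$.

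**Lemma 1** *Let $d\in p\mathbb Z^m$. If $v^{LP}$ is affine on the segment $s+[-N,N]d$, then $v(s+d)-v(s)=v^{LP}(s+d)-v^{LP}(s)$.*

*Proof.* A vertex $\lambda$ that is optimal at $s$ is optimal on the whole segment. Let $y^0$ and $y^1$ be optimal LP solutions at $s$ and $s+Nd$. Both use only columns with $\lambda W_j=q_j$.

The vector $\bar u:=(y^1-y^0)/N$ belongs to the pointed polyhedron
$$\{u:\ Wu=d,\ \ u_j\bar u_j\ge0\text{ for all }j,\ \ u_j=0\text{ if }\bar u_j=0\},$$
whose vertices are integer by Cramer's rule. Write $\bar u$ as a convex combination of at most $n+1$ vertices plus a recession direction. All these vectors lie in one orthant, so some vertex $u$ satisfies $|u_j|\le(n+1)|\bar u_j|$ for all $j$.

If $u_j<0$, then $y^0_j\ge N|\bar u_j|\ge(\Delta+1)|u_j|\ge|u_j|+\Delta$. By proximity there is thus an optimal mixed-integer solution $y^*$ at $s$ with $y^*+u\ge0$. Since $qu=\lambda Wu=\lambda d$, we get $v(s+d)\le v(s)+\lambda d$. The same argument from $s+d$ in the direction $-d$ gives the reverse inequality. □

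The next lemma recovers the Gomory relaxations in the form needed in Section 4.

**Lemma 2** *For every vertex $\lambda$ there is $d_\lambda\in p\mathbb Z^m$ such that*
$$v_\lambda(s):=\lim_{j\to\infty}\big(v(s+jd_\lambda)-j\lambda d_\lambda\big)$$
*exists pointwise, and in $L^1$ for $s=\omega-z$. We have $\lambda s\le v_\lambda(s)\le\lambda s+r$, and $v_\lambda(s+d)=v_\lambda(s)+\lambda d$ for $d\in p\mathbb Z^m$. If $v$ takes only countably many values, or only integer values, then so does $v_\lambda$.*

*Proof.* Take $d_\lambda$ in the open cone on which $\lambda$ is the only optimal vertex. Every bounded set lies in this cone after translation by $jd_\lambda$ with $j$ large. By Lemma 1 the sequence is eventually constant, and the stated properties follow. Note here that $\lambda d_\lambda$ is a difference of two values of $v$. All terms lie between $\lambda s$ and $v^{LP}(s)+r$, which gives convergence in $L^1$. □

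## 3 General mixed-integer CVaR models.

In this section we write $\bar v_\alpha$ as a convex polyhedral function plus a bounded gap. We first show that bounded noise makes the gap locally constant in the directions in which the polyhedral function is affine. We then show that its curvature in the other directions is dominated by that of the polyhedral function. The whole section uses the following assumption, which holds in particular if $q$ is rational.

**Assumption 1** *Every vertex of $\Pi$ is a real multiple of an integer vector.*

### 3.1 Local periodicity of $\bar v_\alpha$.

Put $\lambda_0:=0$, $\ell_0:=0$, and $\ell_k(s,\alpha):=\lambda_ks-\alpha$ for $k\geq1$. Define
$$P(s,\alpha):=\max_{0\le k\le K}\ell_k(s,\alpha)=(v^{LP}(s)-\alpha)^+,\qquad \gamma(s,\alpha):=\bar v_\alpha(s)-P(s,\alpha)\in[0,r].$$

**Definition 1** *Let $\delta_k:=P-\ell_k$. The set of nearly active indices is $A_R(s,\alpha):=\{k:\delta_k(s,\alpha)\le R\}$. A vector $(d,\eta)$ is* neutral *for $S\subset\{0,\dots,K\}$ if $\ell_k(d,\eta)$ is the same for all $k\in S$. We write $S^\perp:=\{d:(d,0)\text{ is neutral for }S\}$.*

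With $L:=1+\max_{0\le k,l\le K}|\lambda_k-\lambda_l|$, we have
$$A_R(s',\alpha')\subset A_{R+L(|s-s'|+|\alpha-\alpha'|)}(s,\alpha).\tag{2}$$
By continuity of the $\delta_k$, we also have
$$A_R(s',\alpha')\subset A_R(s,\alpha)\quad\text{for all $(s',\alpha')$ close enough to $(s,\alpha)$.}\tag{3}$$

**Lemma 3** *For every $L_0>0$ there is an $R$ with the following property. If $d\in p\mathbb Z^m$, $|d|+|\eta|\le L_0$, and $(d,\eta)$ is neutral for $A_R(s,\alpha)$, then $\gamma(s+d,\alpha+\eta)=\gamma(s,\alpha)$.*

*Proof.* Take $R:=2r+2(N+1)LL_0$. If $\alpha-v^{LP}(s)>R/2$, then $v$ is below the threshold at both points, and $\gamma$ vanishes at both.

Otherwise $A_R(s,\alpha)$ contains every $k\ge1$ with $\lambda_ks\ge v^{LP}(s)-R/2$. This includes all vertices that are optimal somewhere on $s+[-N,N]d$. By neutrality they share one value $t=\lambda_kd$. Hence $v^{LP}$ is affine on this segment, and by Lemma 1 both $v$ and $v^{LP}$ increase by $t$ from $s$ to $s+d$.

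If $0\in A_R(s,\alpha)$, then neutrality gives $t=\eta$, so $\gamma$ is unchanged. If not, then $v^{LP}(s)-\alpha>R$, and $\gamma=v-v^{LP}$ at both points. □

Assumption 1 enters only through the next lemma.

**Lemma 4** *There is a constant $C_0$ such that, for all $R>0$ and $(s,\alpha)$, some set $S$ with $A_R(s,\alpha)\subset S\subset A_{C_0R}(s,\alpha)$ has a rational subspace $S^\perp$.*

*Proof.* Write $A=A_R(s,\alpha)$. If $A=\{0\}$, take $S=A$. Otherwise let $\Phi$ be the smallest face of $\Pi$ containing the $\lambda_k$ with $k\in A\setminus\{0\}$. Let $S$ consist of $A$ and the indices of the vertices of $\Phi$.

The barycenter of these $\lambda_k$ lies in the relative interior of $\Phi$. It is therefore a convex combination of all vertices of $\Phi$ with weights at least $1/C_0$. One constant $C_0$ suffices because there are finitely many possible sets $A$. The affine function $\lambda\mapsto P(s,\alpha)-\lambda s+\alpha$ is non-negative on $\Pi$ and at most $R$ at the barycenter. Hence $S\subset A_{C_0R}(s,\alpha)$.

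The vectors $d$ for which $\lambda d$ is constant on $\Phi$ form the span of the columns $W_j$ whose dual constraints are tight on $\Phi$. This subspace is rational, and it equals $S^\perp$ if $0\notin S$. If $0\in S$, we intersect it with $\{d:\lambda_kd=0\}$ for one $k\in S\setminus\{0\}$. The latter is rational by Assumption 1. □

### 3.2 Smoothed distributions.

Fix a finite set $\mathcal D\subset p\mathbb Z^m\setminus\{0\}$ that contains $pe_1,\dots,pe_m$ and a basis of every rational subspace of the form $S^\perp$. Let
$$\xi:=\sum_{d\in\mathcal D}U_d\,d,\qquad b:=1+\sum_{d\in\mathcal D}|d|,$$
where the $U_d$ are independent and uniform on $[-\frac12,\frac12]$.

**Definition 2** *A density $f>0$ on $\mathbb R^m$ is* $\varepsilon$-flat *if $|\log f(s)-\log f(s')|\le\varepsilon|s-s'|$ for all $s,s'$. A random vector is* $\varepsilon$-smoothed *if it is distributed as $\omega'+\xi$, where $\omega'$ is independent of $\xi$ and has an $\varepsilon$-flat density.*

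**Remark 1** Independent Laplace variables with scale $\sqrt m/\varepsilon$ have an $\varepsilon$-flat joint density. So do fat-tailed distributions such as Student's $t$ with a large enough scale. Flatness is preserved when an independent vector is added. Thus any $\omega$ becomes $\varepsilon$-smoothed when $\xi$ and a Laplace vector are added to it.

To be able to differentiate, let $\zeta$ be an independent vector with a smooth density supported in $B(0,1)$. For $\tau\in(0,1]$, define
$$\tilde P(s,\alpha):=\mathbb E[P(s+\xi+\tau\zeta,\alpha)],\qquad\Gamma(s,\alpha):=\mathbb E[\gamma(s+\xi+\tau\zeta,\alpha)].$$
Both functions are smooth in $s$, with bounded derivatives of every positive order. The symbols $\nabla$ and $\partial_d$ refer to $s$.

**Lemma 5** *There are constants $M$ and $R_1$, independent of $\tau$, such that $|\nabla\Gamma|\le M$, and $\partial_d\Gamma(s,\alpha)=0$ for all $d\in A_{R_1}(s,\alpha)^\perp$.*

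*Proof.* For $d\in\mathcal D$ and $\xi':=\xi-U_dd+\tau\zeta$, integration over $U_d$ gives
$$\partial_d\Gamma(s,\alpha)=\mathbb E\big[\gamma(s+\xi'+\tfrac12d,\alpha)-\gamma(s+\xi'-\tfrac12d,\alpha)\big].$$
Taking $d=pe_i$ yields the bound $M:=\sqrt m\,r/p$.

Let $R$ be given by Lemma 3 for $L_0=b$, and let $S$ be given by Lemma 4 for $A_{R+Lb}(s,\alpha)$. If $d\in\mathcal D\cap S^\perp$, then the integrand vanishes by (2) and Lemma 3. These vectors span $S^\perp$, which contains $A_{R_1}(s,\alpha)^\perp$ for $R_1:=C_0(R+Lb)$. □

### 3.3 A curvature inequality.

The next result is the main step. It compares the curvature of the gap with that of $\tilde P$ in each direction separately, including directions in which $\tilde P$ is almost affine. We allow the direction to vary with $s$, which will let us move the threshold in Section 3.5.

**Proposition 1** *For all $R,M>0$ there are $R^*\ge R$ and $\varepsilon>0$, depending only on $R,M,W,q$, with the following property. Fix $\alpha$ and $\tau$, and omit $\alpha$ from the notation. Suppose that*

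1. *$\Psi:\mathbb R^m\to\mathbb R$ is smooth with bounded second derivatives, $|\nabla\Psi|\le M$, and $\partial_d\Psi(s)=0$ for all $s$ and all $d\in A_R(s)^\perp$;*
2. *$a\in\mathbb R^{K+1}$, and $h:\mathbb R^m\to\mathbb R^m$ is bounded and measurable, such that for each $s$ the number $\lambda_kh(s)-a_k$ is the same for all $k\in A_{R^*}(s)$.*

*Then, for every $\varepsilon$-flat density $f$,*
$$\int h(s)^\top\nabla^2(\tilde P+\Psi)(s)\,h(s)\,f(s)\,ds\ge0.$$

*Proof.* Enlarging $R$ weakens condition 1, so assume that $R\ge2Lb$. Choose $\mu>0$ such that, for every $S$ and every extreme point $\lambda$ of $\mathrm{conv}\{\lambda_k:k\in S\}$, some unit vector $\nu$ satisfies
$$(\lambda-\lambda_k)\nu\ge\mu\quad\text{for all $k\in S$ with }\lambda_k\ne\lambda.\tag{4}$$
For a scale $t\ge R$, to be chosen at the end, put
$$L_1:=\frac{L+2}\mu,\quad\Lambda:=2+L(L_1+2),\quad t_0:=(2+L)t,\quad R^*:=\Lambda^{K+1}t_0,\quad\varepsilon:=\frac1{R^*}.$$
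Then $f$ varies by a factor of at most $3$ over distances up to $R^*$. The constants $C$ in this proof depend only on $R,M,W,q$.

Say that a vector $h'$ *fits* $S$ if $\lambda_kh'-a_k$ is constant on $S$. Let $O(S):=\max_{k,l\in S}|a_k-a_l|$. If some vector fits $S$, then the one of least norm, $h_S$, satisfies $|h_S|\le C\,O(S)$.

By (2) and (3), if $d\in A_R(s)^\perp$, then $\partial_d\tilde P$ and $\partial_d\Psi$ are constant near $s$. Both Hessians at $s$ therefore vanish on $A_R(s)^\perp$. Consequently,
$$\text{$h(s)$ may be replaced by $h_S$ in both quadratic forms if }A_R(s)\subset S\subset A_{R^*}(s).\tag{5}$$
We compare both forms with $I:=\int O(A_{t_0}(x))^2f(x)\,dx$.

*Step 1: the contribution of $\Psi$.* Let $\chi(x):=\min\{1,(2-x)^+\}$ and
$$\chi_S:=\prod_{k\in S}\chi(\delta_k/t)\prod_{k\notin S}\big(1-\chi(\delta_k/t)\big).$$
These functions sum to one and are $(C/t)$-Lipschitz. Where $\chi_S(s)\ne0$, we have $A_t(s)\subset S\subset A_{2t}(s)$. By (5) and integration by parts,
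$$\int h^\top\nabla^2\Psi\,h\,f=-\sum_S\int\partial_{h_S}(f\chi_S)\,\partial_{h_S}\Psi,$$
where the sum is over the sets with $\chi_S\not\equiv0$.

Almost everywhere, $|\nabla(f\chi_S)|\le Cf/t$, and this gradient is zero where $\chi_S=0$. Furthermore, $\nabla\Psi$ vanishes outside the set $\mathcal N$ on which $A_R(s)$ contains two indices with different slopes $\lambda_k$. Hence
$$\Big|\int h^\top\nabla^2\Psi\,h\,f\Big|\le\frac Ct\int_{\mathcal N}O(A_{2t}(s))^2f(s)\,ds.$$

The set $\mathcal N$ is covered by the slabs $\{|\ell_k-\ell_l|\le R\}$ with $\lambda_k\neq\lambda_l$. It therefore fills at most a fraction $C/t$ of any ball $B(x,t)$. For $s$ in this ball, $A_{2t}(s)\subset A_{t_0}(x)$ and $f(s)\le3f(x)$. Integrating over the centers $x$ gives
$$\Big|\int h^\top\nabla^2\Psi\,h\,f\Big|\le\frac{CI}{t^2}.\tag{6}$$

*Step 2: the contribution of $\tilde P$.* Fix $x$. The sets $A_{\Lambda^jt_0}(x)$, $j=0,\dots,K+1$, are non-empty and nested. So there is a radius $t'=\Lambda^jt_0$ with $j\le K$ such that
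$$S:=A_{t'}(x)=A_{\Lambda t'}(x).$$
Let $B:=B(x,(L_1+2)t')\subset B(x,R^*)$. By (2), we have $A_R(s)\subset S\subset A_{R^*}(s)$ for all $s\in B$. By (5) we may thus use the constant direction $h_S$ on $B$.

Choose extreme points $\lambda^+$ and $\lambda^-$ of $\mathrm{conv}\{\lambda_k:k\in S\}$ that maximize and minimize $\lambda h_S$. Then $(\lambda^+-\lambda^-)h_S=O(S)$. Let $\lambda_l$, $l\in S$, be either of them, and take $\nu$ from (4). For $s\in B(x+L_1t'\nu,t')\subset B$ and $k\in S$ with $\lambda_k\ne\lambda_l$,
$$\ell_l(s)-\ell_k(s)\ge-t'+L_1\mu t'-Lt'>0.$$
Hence $P$ has slope $\lambda_l$ on this ball. Since $t'\ge2b$, so does $\tilde P$ on the concentric ball of radius $t'/2$.

Thus $\partial_{h_S}\tilde P$ is constant on each of two balls of radius $t'/2$ in $B$, and the two constants differ by $O(S)$. Writing $H:=\nabla^2\tilde P$, the $L^1$ Poincaré inequality on $B$ yields
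$$\int_B|Hh_S|\ge(t')^{m-1}O(S)/C.$$
Since $H$ is positive semidefinite, $|Hh_S|^2\le(h_S^\top Hh_S)\operatorname{tr}H$. By the divergence theorem, $\int_B\operatorname{tr}H\le C(t')^{m-1}$. The Cauchy–Schwarz inequality now gives
$$\int_{B(x,R^*)}h^\top Hh\ \ge\ \int_Bh_S^\top Hh_S\ \ge\ t^{m-1}O(A_{t_0}(x))^2/C.$$
Multiply by $f(x)$ and integrate over $x$. Since $B(x,R^*)$ has volume at most $Ct^m$, we obtain
$$\int h^\top\nabla^2\tilde P\,h\,f\ge\frac I{Ct}.\tag{7}$$

For $t$ large enough, (7) dominates (6). □

### 3.4 Convexity for a fixed threshold.

Constant directions in Proposition 1 give our first result.

**Theorem 1** *Suppose that Assumption 1 holds. There is $\varepsilon>0$, depending only on $W$ and $q$, such that for every $\varepsilon$-smoothed $\omega$ the functions $G(\cdot,\alpha)$ and $F(\cdot,\alpha)$ are convex for all $\alpha$, $\beta$ and $\rho$.*

*Proof.* Let $f$ be the density of $\omega'$ and define
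$$G_\tau(z,\alpha):=\mathbb E[G(z-\tau\zeta,\alpha)]=\int(\tilde P+\Gamma)(s-z,\alpha)f(s)\,ds.$$
Apply Proposition 1 with $\Psi=\Gamma(\cdot,\alpha)$, a constant vector $h$, $a_k=\lambda_kh$, and the density $f(\cdot+z)$. Condition 1 holds by Lemma 5. It follows that $G_\tau(\cdot,\alpha)$ is convex.

The function $G(\cdot,\alpha)$ is continuous, because $\bar v_\alpha$ is a Lipschitz function plus a bounded one and $\omega$ has a density. Hence $G_\tau\to G$ as $\tau\downarrow0$, and $G(\cdot,\alpha)$ is convex. Finally, $\mathbb E[v(\omega-z)]=\lim_{\alpha\to-\infty}(G(z,\alpha)+\alpha)$ is convex in $z$ as well. □

### 3.5 Convexity across thresholds.

There is no noise in the coordinate $\alpha$. However, a change in a large threshold can locally be traded for a change in $s$, where there is noise. This trade preserves the gap when the change is a multiple of a fixed step.

**Theorem 2** *Suppose that $q$ is integer. There are positive integers $g,\alpha_0$ and a number $\varepsilon>0$, depending only on $W$ and $q$, with the following property. Let $\omega$ be $\varepsilon$-smoothed, and let*
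$$J=\{a,a+g,a+2g,\dots\}\ \text{ with }a\ge\alpha_0,\qquad\text{or}\qquad J=\{a,a-g,a-2g,\dots\}\ \text{ with }a\le-\alpha_0.$$
*Then the restrictions of $G$ and $F$ to $\mathbb R^m\times J$ extend to closed convex functions on $\mathbb R^m\times\operatorname{conv}J$.*

*Proof. Step 1: regular sets.* Call $S$ *regular* if $(d,1)$ is neutral for $S$ for some $d$. The $\lambda_k$ are rational. Hence there is a positive integer $g$ such that each regular $S$ has a vector $d_S\in p\mathbb Z^m$ with $(d_S,g)$ neutral for $S$. Put $L_0:=g+\max_S|d_S|$.

Every set that does not contain $0$ is regular, with $d=0$. So if $S=A_R(s,\alpha)$ is not regular, then $0\in S$, and the system $\lambda_kd=1$, $k\in S\setminus\{0\}$, has no solution. There are then coefficients $\nu_k$, depending only on $S$, with $\sum\nu_k\lambda_k=0$ and $\sum\nu_k=1$. Since $|\lambda_ks-\alpha|\le R$ for these $k$, it follows that $|\alpha|\le C_1R$ for a constant $C_1$. Thus
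$$A_R(s,\alpha)\text{ is regular whenever }|\alpha|>C_1R.\tag{8}$$

Let $R$ be given by Lemma 3 for $L_0$, and set
$$R_2:=R+R_1+L(b+2L_0),\qquad R_3:=R_2+2Lg.$$
Take $R^*$ and $\varepsilon$ from Proposition 1 for $R_3$ and $M$, and decrease $\varepsilon$ if necessary so that Theorem 1 applies. Choose an integer $\alpha_0>C_1R^*+2g$.

*Step 2: interpolating the gap.* Fix $\alpha_1$ with $|\alpha_1|\ge\alpha_0$, and write $\alpha(\theta):=\alpha_1+\theta g$ for $|\theta|<2$. Define
$$\Gamma^*(s,\theta):=\Gamma(s-\theta d_S,\alpha_1),$$
where $S$ is any regular set containing $A_{R_2}(s,\alpha_1)$. Such a set exists by (8).

The value does not depend on the choice of $S$. Indeed, for a second choice $S'$ we have $d_S-d_{S'}\in A_{R_2}(s,\alpha_1)^\perp$. The segment from $s-\theta d_S$ to $s-\theta d_{S'}$ lies in $B(s,2L_0)$, so $\Gamma(\cdot,\alpha_1)$ is constant on it by (2) and Lemma 5.

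By (3), one set $S$ serves for all points near $s$. Hence $\Gamma^*$ is smooth in $(s,\theta)$, with bounded derivatives. By (2) and Lemma 5, $\Psi=\Gamma^*(\cdot,\theta)$ satisfies condition 1 of Proposition 1 at the threshold $\alpha(\theta)$, with radius $R_3$. Finally, Lemma 3 applied to the shifts $\pm(d_S,g)$ inside the expectation defining $\Gamma$ gives
$$\Gamma^*(s,\theta)=\Gamma(s,\alpha(\theta)),\qquad\theta\in\{-1,0,1\}.\tag{9}$$

*Step 3: convexity of the interpolant.* Let $V(s,\theta):=\tilde P(s,\alpha(\theta))+\Gamma^*(s,\theta)$. Given $(s,\theta)$, the set $S:=A_{R^*}(s,\alpha(\theta))$ is regular by (8). It contains $A_{R_2}(s,\alpha_1)$, and it contains all indices that are active in the expectation defining $\tilde P$ near this point. Hence, for $(s',\theta')$ near $(s,\theta)$,
$$V(s',\theta')=V\big(s'-(\theta'-\theta)d_S,\ \theta\big)+(\theta'-\theta)\,\ell_k(d_S,g),\qquad k\in S.$$
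So $V$ is smooth with bounded second derivatives. Its second derivative in a direction $(u,\eta)$ equals $h(s)^\top\nabla^2V(s,\theta)h(s)$, where $h(s):=u-\eta d_S$.

With $a_k:=\ell_k(u,\eta g)$, we have $\lambda_kh(s)-a_k=-\eta\,\ell_k(d_S,g)$, which is constant on $S$. Thus condition 2 holds, and Proposition 1 shows that
$$(z,\theta)\mapsto\int V(s-z,\theta)f(s)\,ds$$
is convex. By (9), this function equals $G_\tau(z,\alpha(\theta))$ for $\theta\in\{-1,0,1\}$. Letting $\tau\downarrow0$, we find
$$G(z',\alpha_1-g)+G(z'',\alpha_1+g)\ge2\,G\big(\tfrac12(z'+z''),\alpha_1\big),\qquad z',z''\in\mathbb R^m.\tag{10}$$

*Step 4: the extension.* For $\alpha\in J$, let $G^*(\cdot,\alpha)$ be the conjugate of the convex function $G(\cdot,\alpha)$. These conjugates have a common domain $Y$, since $G$ is Lipschitz in $\alpha$ uniformly in $z$. By (10), $G^*(y,\cdot)$ is a concave sequence on $J$ for each $y\in Y$. Interpolate it linearly. Then $\sup_{y\in Y}\{yz-G^*(y,\alpha)\}$ is closed and convex in $(z,\alpha)$, and it equals $G$ for $\alpha\in J$. The other terms of $F$ are convex by Theorem 1. □

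### 3.6 An error bound for normal right-hand sides.

We now show that a normal distribution with large variance is very close to a smoothed one.

**Theorem 3** *Suppose that Assumption 1 holds and let $\varepsilon>0$. There is a constant $C$, depending only on $W,q,\varepsilon$, with the following property. Let $\omega=\omega_0+\sigma Z$, where $\sigma\ge C$ and $Z$ is a standard normal vector independent of $\omega_0$. Then there is an $\varepsilon$-smoothed vector $\hat\omega$ whose functions $\hat G$ and $\hat Q^\rho_\beta$ satisfy*
$$\|G-\hat G\|_\infty\le Ce^{-\sigma^2/C},\qquad\|Q^\rho_\beta-\hat Q^\rho_\beta\|_\infty\le C\Big(1+\frac\rho\beta\Big)e^{-\sigma^2/C}.$$

*Proof.* Let $\sigma_1:=\sigma/b$. Since $I_m+\sum_{d\in\mathcal D}dd^\top\preceq b^2I_m$, we can write
$$\sigma Z=\sum_{d\in\mathcal D}X_d\,d+\sum_{i=1}^mX_ie_i+Z'$$
in distribution, with independent terms. Here $Z'$ is normal, and each scalar $X_d$ and $X_i$ has the $N(0,\sigma_1^2)$ density $\varphi$.

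We will replace $\varphi$ by densities $\hat\varphi$ with
$$\int(1+|x|)\,|\varphi-\hat\varphi|\,dx\le Ce^{-\sigma^2/C}.\tag{11}$$
For $X_d$ the replacement will have an independent summand that is uniform on $[-\frac12,\frac12]$. For $X_i$ it will have an independent Laplace summand with scale $\kappa:=\sqrt m/\varepsilon$. By Remark 1, the resulting vector $\hat\omega$ is $\varepsilon$-smoothed.

For each of the finitely many directions $d$ involved, $|\bar v_\alpha(s+xd)-\bar v_\alpha(s)|\le C(1+|x|)$ uniformly in $s$ and $\alpha$. The same holds for $v$. Replacing the variables one at a time, both error bounds therefore follow from (11). It remains to construct $\hat\varphi$.

*Laplace summand.* The density $\varphi$ is the convolution of the Laplace density with $\psi:=\varphi-\kappa^2\varphi''$. We have $\psi(x)\ge0$ for $|x|\le\sigma_1^2/\kappa$. By normal tail estimates, the convolution with $\psi^+$ in place of $\psi$ satisfies (11).

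*Uniform summand.* The function $\psi_0(x):=\sum_{j\ge0}\varphi'(x-\frac12-j)$ satisfies $\int_{x-1/2}^{x+1/2}\psi_0=\varphi(x)$, by telescoping. Put $\psi(x):=\psi_0(-|x|)\ge0$. By symmetry, its convolution with the uniform density equals $\varphi(x)$ for $|x|\ge\frac12$. For $x>0$,
$$|\psi_0(x)-\psi(x)|=\Big|\sum_{j\in\mathbb Z}\varphi'(x+\tfrac12+j)\Big|\le\sum_{k\ne0}2\pi|k|e^{-2\pi^2k^2\sigma_1^2},$$
by Poisson summation. So this convolution also satisfies (11).

In both cases the total mass is $1+O(e^{-\sigma^2/C})$. Normalizing it to one preserves (11), with a larger $C$. □

## 4 Pure integer CVaR models.

In this section the continuous variables have zero cost. We derive the reduction to convex programs, and then show that neither the restriction on the threshold nor Assumption 1 can be dropped.

### 4.1 Reduction to a bounded number of convex programs.

If $q$ is integer, then $v$ is integer-valued. Hence $F(z,\cdot)$ is affine between consecutive integers, and $Q^\rho_\beta(z)=\min_{\alpha\in\mathbb Z}F(z,\alpha)$.

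**Corollary 1** *Consider pure integer recourse with integer $q$, and let $X$ be non-empty, compact and convex. Take $g,\alpha_0,\varepsilon$ from Theorem 2.*

1. *If $\omega$ is $\varepsilon$-smoothed, then an optimal solution of (1) is obtained by solving at most $6g+2\alpha_0$ convex programs.*
2. *If $\omega$ is as in Theorem 3, then the same number of convex programs yields a solution with optimality gap at most $2C(1+\rho/\beta)e^{-\sigma^2/C}$.*

*Proof.* Each integer $\alpha$ with $|\alpha|<\alpha_0$ gives one convex program, by Theorem 1. The remaining integers form $2g$ progressions $J$ as in Theorem 2.

For each $J$, minimize $cx$ plus the convex extension of $F(Tx,\alpha)$ over $X\times\operatorname{conv}J$. The minimum is attained, since $F(Tx,\alpha)\to\infty$ uniformly on $X$ as $|\alpha|\to\infty$. The partial minimum over $x$ is convex in $\alpha$. So the best threshold in $J$ is one of the two elements adjacent to the relaxed minimizer, and two further convex programs find it. For part 2, apply part 1 to $\hat\omega$. □

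### 4.2 A lower bound for all convex approximations.

Whenever the value-at-risk jumps from one integer to the next, the CVaR has a concave kink. This limits the accuracy of every convex approximation.

**Theorem 4** *Consider pure integer recourse with integer $q$ and $v^{LP}\not\equiv0$. Let $\omega\sim N(0,\sigma^2I_m)$. There is a constant $C$, depending on $W,q,\beta,\rho$, such that for $\sigma\ge C$ every convex $\hat Q:\mathbb R^m\to\mathbb R$ satisfies*
$$\|Q^\rho_\beta-\hat Q\|_\infty\ge\frac1{C\sigma}.$$

*Proof.* Take a vertex $\lambda\ne0$, and put $u:=\lambda^\top/|\lambda|$ and $Y_t:=v_\lambda(\omega+tu)$. Define
$$H(t,\alpha):=\mathbb E[Y_t]+\rho\alpha+\tfrac\rho\beta\mathbb E[(Y_t-\alpha)^+],\qquad Q_\lambda(t):=\min_\alpha H(t,\alpha).$$
By Lemma 2, $Q_\lambda(t)$ is the limit of $Q^\rho_\beta(-tu-jd_\lambda)-(1+\rho)j\lambda d_\lambda$. Hence, for all $t$ and $\eta$,
$$2Q_\lambda(t)-Q_\lambda(t+\eta)-Q_\lambda(t-\eta)\le4\|Q^\rho_\beta-\hat Q\|_\infty.\tag{12}$$

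The integrand in $H$ is a Lipschitz function plus a bounded one, uniformly in $\alpha$. Moving one derivative onto the normal density for the first part, and two for the second, gives $|\partial_t^2H|\le C/\sigma$.

Let $\pi(t):=\mathbb P\{Y_t>0\}$. This function is smooth with limits $0$ and $1$, so $\pi(t_0)=\beta$ for some $t_0$. Since $Y_t$ is integer,
$$H(t,1)-H(t,0)=\rho\big(1-\pi(t)/\beta\big).$$
Thus the convex function $H(t_0,\cdot)$ is constant on $[0,1]$, and both $0$ and $1$ minimize it.

With the standard normal variable $Z_u:=u^\top\omega/\sigma$, we have $\pi'(t_0)=\sigma^{-1}\mathbb E[Z_u1_{\{Y_{t_0}>0\}}]$. The event $\{Y_{t_0}>0\}$ has probability $\beta$ and lies between the events
$$\{|\lambda|(\sigma Z_u+t_0)>0\}\quad\text{and}\quad\{|\lambda|(\sigma Z_u+t_0)>-r\}.$$
It therefore differs from the upper $\beta$-tail event of $Z_u$ by a set of probability $O(1/\sigma)$. It follows that $\pi'(t_0)\ge1/(C\sigma)$ for large $\sigma$.

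Now use $Q_\lambda(t_0+\eta)\le H(t_0+\eta,1)$ and $Q_\lambda(t_0-\eta)\le H(t_0-\eta,0)$. By Taylor's theorem, the left-hand side of (12) at $t_0$ is at least
$$\frac{\rho}{\beta}\,\pi'(t_0)\,\eta-\frac{C\eta^2}\sigma.$$
A small constant $\eta>0$ completes the proof. □

**Remark 2** By Theorems 3 and 4, for large $\sigma$ the function $\hat Q^\rho_\beta$ of the smoothed vector $\hat\omega$ is not convex. Hence, in these models, the restriction to progressions in Theorem 2 cannot be removed.

### 4.3 Necessity of the assumption on the costs.

We finally allow arbitrary real costs.

**Theorem 5** *For pure integer recourse, the following statements are equivalent.*

1. *Every vertex of $\Pi$ is a real multiple of an integer vector.*
2. *There is a distribution of $\omega$ for which $G(\cdot,\alpha)$ is convex on $\mathbb R^m$ for every $\alpha\in\mathbb R$.*

*Proof.* Statement 1 implies statement 2 by Theorem 1. Conversely, suppose that statement 2 holds and that some vertex $\lambda$ violates statement 1. Adding an independent normal vector to $\omega$ preserves convexity, so we may assume that $\omega$ has a density.

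Let $Y_z:=v_\lambda(\omega-z)$. By Lemma 2,
$$\mathbb E[(Y_z-\alpha)^+]=\lim_{j\to\infty}G(z-jd_\lambda,\ \alpha+j\lambda d_\lambda)$$
is convex in $z$. It differs from $\mathbb E[(\lambda\omega-\lambda z-\alpha)^+]$ by at most $r$. It is therefore bounded, and hence constant, along every line on which $\lambda z$ is constant. As this holds for all $\alpha$, the distribution of $Y_z$ depends only on $\lambda z$.

Since $\lambda$ is not a multiple of an integer vector, the group $\{\lambda d:d\in p\mathbb Z^m\}$ is not discrete. Choose $d_j\in p\mathbb Z^m$ such that the numbers $t_j:=\lambda d_j$ are distinct and tend to zero. Put $z_j:=-t_j\lambda^\top/|\lambda|^2$. Then $Y_{z_j}$ has the same distribution as $Y_{-d_j}=Y_0+t_j$.

The variable $Y_0$ takes countably many values, so it has an atom $y_0$. Because $z_j\to0$ and $\omega$ has a density,
$$\mathbb P\{Y_{z_j}=y_0\}\to\mathbb P\{Y_0=y_0\}>0.$$
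But $\mathbb P\{Y_0=y_0-t_j\}\to0$, since the $t_j$ are distinct. This is a contradiction. □

**Remark 3** For $v(s)=\lceil s_1\rceil^++\sqrt2\,\lceil s_2\rceil^+$, the vertex $(1,\sqrt2)$ violates statement 1. Yet uniform noise on the unit square makes the expected costs of this model convex (Klein Haneveld et al., 2006). The obstruction therefore comes from the threshold.

## 5 Discussion.

For integer data and smoothed right-hand sides, the mean-CVaR objective is convex once the threshold is fixed. For normal right-hand sides this is true up to an exponentially small error. In pure integer models, what remains of the integrality is the integrality of the value-at-risk. A convex approximation must then accept a uniform error of order $1/\sigma$, which a bounded number of convex programs avoids. In mixed-integer models the threshold is continuous. Theorem 2 then confines the non-convexity to a bounded interval of thresholds and to the residue of the threshold modulo $g$.

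These results are structural. The constants $g$, $\alpha_0$ and $1/\varepsilon$, and the size of the noise $\xi$, depend on the subdeterminants of $W$ and on the arithmetic of $q$. They may be very large. Moreover, evaluating the convex functions in Corollary 1 still involves second-stage integer programs, so we make no claim about running times.

Several questions remain. We do not know whether the exceptional interval in Theorem 2 can be removed by enlarging $g$. Explicit constants may be within reach for totally unimodular recourse. Finally, when Assumption 1 fails, it would be interesting to relate the distance of $G(\cdot,\alpha)$ from convexity to the quality of rational approximations of the dual vertices.
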